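# When Does Guarded Free Choice Permission Preserve Completeness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governatori and Rotolo gave a completeness theorem for six deontic systems with guarded free choice permission, each built on a fixed minimal logic of obligation. In this paper we let the logic of obligation be any classical logic containing the consistency axiom D, with nested axioms allowed, and ask when completeness survives. The six systems reduce to three. Each is strongly complete over every canonical logic of obligation (assumed monotonic for the monotonic system). If obligations aggregate and, for two of the three systems, are monotonic, then completeness, strong completeness, the finite model property and decidability all transfer. These hypotheses are optimal among the sublogics of Standard Deontic Logic that have one-step axioms and exclude impossible obligations. Every such logic that lacks them has a decidable extension with the finite model property over which the system is incomplete and undecidable.

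## 1 Introduction and Background

Free choice permission is the inference from "you may do $p$ or $q$" to "you may do $p$ and you may do $q$". In a monotonic modal logic it turns one permission into all permissions. Governatori and Rotolo [9] respond by separating strong permission $P_s$ from weak permission $P_w:=\neg O\neg$ and by guarding the inference, as in

$$P_s(p\vee q)\wedge O\neg p\to P_sq,\qquad P_s(p\vee q)\wedge P_wp\wedge P_wq\to P_sp\wedge P_sq .$$

Their main theorem states that six systems of this kind are sound and complete for classes of neighbourhood frames. Their later work [10] studies the guarded inference in defeasible logic.

The guards are meant to leave the logic of obligation open. The theorem, however, covers only two such logics: the least classical one with deontic consistency, and its monotonic version. If we start from another logic of obligation, three problems arise.

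- **Problem 1: Completeness.** Is the resulting system complete?
- **Problem 2: Effectiveness.** Does it inherit finite models and a decision procedure?
- **Problem 3: Limits.** Which assumptions on obligation are needed to guarantee this?

Theorem 4.5 addresses all three. Part (a) extends the theorem of [9] to canonical logics of obligation. Part (b) covers logics with aggregation, canonical or not. Part (c) shows that the hypotheses of (b) cannot be weakened within a natural family of base logics, so that we obtain an exact criterion for that family (Corollary 4.6).

Section 2 explains the ideas behind these results, and Section 3 compares them with earlier work. Section 4 contains the definitions and statements, and Section 5 concludes. The proofs are in the Appendix.

## 2 Three Guiding Observations

### 2.1 A Strong Permission Covers Its Unforbidden Parts

Assume that whatever is strongly permitted is weakly permitted. Replacing $q$ by $p\vee q$ in the second guarded schema then gives $P_s(p\vee q)\wedge P_wp\to P_sp$. So a strong permission passes to every way of exercising it that is not forbidden.

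### 2.2 The Guards Make Prohibitions Aggregate

**Example 2.1.** A patient is strongly permitted to have soup, salad or bread. Soup is forbidden, and so is salad. If "soup or salad" were not forbidden, it would be strongly permitted. The first guarded schema would then detach a strong permission for salad, which is inconsistent. Hence "soup or salad" is forbidden.

Thus, inside anything strongly permitted, prohibitions are closed under disjunction. In particular, $P_s\top$ implies the aggregation schema $Op\wedge Oq\to O(p\wedge q)$.

### 2.3 Frames Enforce More Aggregation than Proofs

A derivation can use this closure only for propositions that formulas express. A frame imposes it on all sets of worlds. If obligations already aggregate, the difference is harmless. Otherwise, a set defined as a fixed point may violate aggregation although no formula does. This is the source of our incompleteness result.

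## 3 Two Related Lines of Work

### 3.1 Non-Iterative Logics

Lewis [13] proved that finitely axiomatised classical logics without nested modalities in their axioms have the finite model property. Surendonk [16] proved strong completeness for non-iterative logics; see also Forster and Schröder [6]. These results already apply to the six original systems, and we do not claim their strong completeness as new. They do not apply when the logic of obligation needs nested axioms such as $Op\to OOp$.

For such logics we use the $\sigma$-extension of Gehrke and Jónsson [7]. Hansen [11] studied it for monotonic neighbourhood frames, and Bezhanishvili, Bezhanishvili and de Groot [2] for arbitrary ones.

### 3.2 Transfer and Incompleteness

Kracht and Wolter [12] and Fine and Schurz [5] proved transfer theorems for fusions of normal logics. Baader, Ghilardi and Tinelli [1] generalised the decidability results for fusions. In a fusion no axiom mixes the operators, whereas every guarded schema does. We borrow from this literature the replacement of modal subformulas by fresh variables. Solving Boolean constraints by substitution is also a known device [15, Lemma 2.9].

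Incompleteness for neighbourhood semantics goes back to Gerson [8]; see Litak [14] for an algebraic treatment. The contrast between finite-or-cofinite sets and periodic sets is familiar from Thomason [18]. Our construction differs in its starting point: the logic of obligation is decidable and has the finite model property, and it can be placed above any base that lacks the required axioms.

## 4 Guarded Free Choice over a Logic of Obligation

### 4.1 Language, Axioms and Inference Rules

Formulas are built from countably many variables with the Boolean connectives, $O$ and $P_s$. All logics contain the tautologies and are closed under modus ponens, uniform substitution and the rule **RE** of replacement of provable equivalents [4]. We use the following schemata.

| Name | Schema |
|---|---|
| $\mathbf{D_w}$ | $\neg(Op\wedge O\neg p)$ |
| $\mathbf{D_s}$ | $\neg(Op\wedge P_s\neg p)$ |
| $\mathbf C$ | $Op\wedge Oq\to O(p\wedge q)$ |
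| $\mathbf M$ | $O(p\wedge q)\to Op\wedge Oq$ |
| $\mathbf{M_P}$ | $P_s(p\wedge q)\to P_sp\wedge P_sq$ |
| $\mathbf{AFCP_O}$ | $P_s(p\vee q)\wedge O\neg p\to P_sq$ |
| $\mathbf{AFCP_P}$ | $P_s(p\vee q)\wedge P_wp\wedge P_wq\to P_sp\wedge P_sq$ |
| $\mathbf{AFCP2_P}$ | $P_s(p\vee q)\wedge P_wp\to P_sp$ |
| $\mathbf{IFCP_O}$ | $P_s(p\vee q)\wedge O(\neg p\wedge r)\to P_sq$ |
| $\mathbf{IFCP_P}$ | $P_s(p\vee q)\wedge P_w(p\wedge r)\wedge P_w(q\wedge s)\to P_sp\wedge P_sq$ |
| $\mathbf{IFCP2_P}$ | $P_s(p\vee q)\wedge P_w(p\wedge r)\to P_sp$ |

Here $\mathbf{D_w}$ is as in [9, Section 2.3]. The last three schemata appear in [9] as rules, such as: from $\vdash r\to\neg p$ obtain $\vdash P_s(p\vee q)\wedge Or\to P_sq$. By **RE**, the two formats are equivalent.

A *logic of obligation* is a consistent logic in the language without $P_s$ that contains $\mathbf{D_w}$. The least one is $\mathbf{ED}$. Adding $\mathbf M$ gives $\mathbf{EMD}$, and further adding $\mathbf C$ and $O\top$ gives Standard Deontic Logic, $\mathbf{SDL}$.

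For a logic of obligation $L$, let $L_i$ be the least logic containing $L$, $\mathbf{D_s}$ and the schemata below.

| $i$ | Schemata | $i$ | Schemata |
|---|---|---|---|
| 1 | $\mathbf{IFCP_O},\mathbf{IFCP_P}$ | 5 | $\mathbf{IFCP_O},\mathbf{IFCP2_P}$ |
| 2 | $\mathbf{AFCP_O},\mathbf{AFCP_P}$ | 4 | $\mathbf{AFCP_O},\mathbf{AFCP2_P}$ |
| 3 | those of 2, $\mathbf M,\mathbf{M_P}$ | 6 | those of 4, $\mathbf M,\mathbf{M_P}$ |

The system $\mathbf{FCP}_i$ of [9] is $\mathbf{ED}_i$.

**Lemma 4.1.** *For every $L$ we have $L_4=L_2$, $L_5=L_1$, $L_6=L_3$ and $L_2\subseteq L_1\subseteq L_3$. If $\mathbf M\in L$, then $L_1=L_2$. For $L=\mathbf{ED}$ both inclusions are strict.*

This corrects the hierarchy in [9], where the three pairs are presented as distinct. From now on $i\in\{1,2,3\}$. We put

$$\mathrm{Agg}_2=\{\mathbf C\},\qquad \mathrm{Agg}_1=\mathrm{Agg}_3=\{\mathbf C,\mathbf M\}.$$

### 4.2 Semantics and Transfer Properties

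A *frame* is a triple $\langle W,N_O,N_P\rangle$ with $W\ne\emptyset$ and $N_O,N_P:W\to 2^{2^W}$. For logics of obligation we omit $N_P$. In a model, $O\varphi$ is true at $w$ iff the truth set $\|\varphi\|$ is in $N_O(w)$, and likewise for $P_s$ and $N_P$. We write

$$OX=\{w:X\in N_O(w)\},\qquad F(w)=\{X:W\setminus X\in N_O(w)\}.$$

Thus $F(w)$ is the family of sets forbidden at $w$.

A logic is *complete* if every consistent formula is satisfiable on a frame validating the logic. It is *strongly complete* if this holds for every consistent set. It has the *finite model property* (FMP) if finite frames suffice for single formulas.

**Definition 4.2.** Let $F,S$ be subsets of a Boolean algebra $A$. Read $Oa$ as $\neg a\in F$, and $P_sa$ as $a\in S$. We call $(F,S)$ an *$i$-pair* if the axioms of $\mathbf{FCP}_i$ hold under all assignments in $A$. An element $z$ is

- *2-safe* if $x\vee y\in F$ whenever $x,y\in F$ and $x,y\le z$;
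- *1-safe* if $v\in F$ whenever $x,y\in F$, $y\le z$ and $v\le z\wedge(x\vee y)$.

Both properties pass to smaller elements, and 1-safety implies 2-safety. A frame validates $L_i$ iff $\langle W,N_O\rangle$ validates $L$ and every $(F(w),N_P(w))$ is an $i$-pair. The next lemma describes these pairs.

**Lemma 4.3.** *Suppose that $F$ contains no element together with its complement.*

1. *For $i=1,2$, $(F,S)$ is an $i$-pair iff $S=D\setminus F$ for a downward closed set $D$ of $i$-safe elements. One can take $D={\downarrow}S$.*
2. *$(F,S)$ is a 3-pair iff $F$ is downward closed and either $S=\emptyset$, or $S=A\setminus F$ and $F$ is closed under binary joins.*

*Consequently, $L_i\vdash P_s\top\to\alpha$ for each $\alpha\in\mathrm{Agg}_i$.*

**Definition 4.4.** (i) Let $(A,O)$ be a Boolean algebra with a unary operation. Identify $A$ with the clopen sets of its Stone space $W$, and put $F_w=\{a:w\in O\neg a\}$. Let $X\in F^\sigma(w)$ iff there are a closed $Q$ and an open $U$ with $Q\subseteq X\subseteq U$ such that every clopen set between $Q$ and $U$ is in $F_w$. We call $(Q,U)$ a *witness* for $X$. A logic $L$ is *canonical* if, whenever $(A,O)$ validates $L$, so does the frame whose forbidden sets are given by $F^\sigma$.

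(ii) A *one-step formula* is a Boolean combination of formulas $O\varphi$ with $\varphi$ propositional. A *deontic base* is a logic of obligation $B\subseteq\mathbf{SDL}$ that contains $\neg O\bot$ and is axiomatised by one-step formulas.

**Theorem 4.5.** *Let $i\in\{1,2,3\}$.*

**(a)** *Let $L$ be a canonical logic of obligation, with $\mathbf M\in L$ if $i=3$. Then $L_i$ is strongly complete.*

**(b)** *Let $L$ be a logic of obligation with $\mathrm{Agg}_i\subseteq L$. Each of the following holds of $L_i$ iff it holds of $L$: completeness, strong completeness, the FMP, decidability, membership in coNP, membership in PSPACE.*

**(c)** *Let $B$ be a deontic base with $\mathrm{Agg}_i\not\subseteq B$. There is a decidable logic of obligation $L\supseteq B$ with the FMP such that $L_i$ is incomplete and undecidable.*

The logics $\mathbf{ED}$ and $\mathbf{EMD}$ are canonical (Lemma A.1), and $\mathbf{ED}_3=\mathbf{EMD}_3$. So (a) contains the completeness theorem of [9] for all six systems. The frame classes printed there need small repairs: both coherence conditions must be kept throughout, $\mathbf{FCP}_3$ and $\mathbf{FCP}_6$ need supplementation for $O$ too, and the $\mathbf{IFCP_O}$ condition should have $Z$ in place of $W-Z$.

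Part (a) also covers $\mathbf{EMD}$ with the nested axiom $Op\to OOp$. Part (b) covers every consistent normal extension of $\mathbf{SDL}$. Its proof changes the frames for $L$ only by taking disjoint unions, so relational semantics for $O$ is preserved as well.

Parts (b) and (c) together give the announced criterion.

**Corollary 4.6.** *For a deontic base $B$, the following are equivalent, where $L$ ranges over logics of obligation containing $B$.*

1. *$\mathrm{Agg}_i\subseteq B$.*
2. *$L_i$ is complete whenever $L$ is complete.*
3. *$L_i$ has the FMP whenever $L$ has the FMP.*
4. *$L_i$ is decidable whenever $L$ is decidable.*

**Example 4.7.** Extend $\mathbf{EMD}$ with $O\top$ and

$$Op\wedge Oq\wedge Or\to O(p\wedge q)\vee O(p\wedge r)\vee O(q\wedge r).$$

This deontic base says that, of any three obligations, some two aggregate. It does not prove $\mathbf C$: on $\{0,1,2\}$, let every world have as neighbourhoods the sets that contain $0$ and meet $\{1,2\}$. Hence even this slight weakening of $\mathbf{SDL}$ loses properties 2–4 for all six systems.

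## 5 Conclusions

We have extended the completeness theorem for guarded free choice from two fixed logics of obligation to canonical logics and to complete logics with aggregation, with monotonicity where Theorem 4.5 requires it. Over deontic bases, the schemata in $\mathrm{Agg}_i$ are exactly what is needed to preserve completeness, finite models and decidability.

Two questions remain open.

- Can the logic $L$ in Theorem 4.5(c) be chosen finitely axiomatisable?
- Can it be chosen strongly complete? By (a), it cannot be canonical when $i=1,2$.

## Appendix A: Proofs of the Transfer Properties

### A.1 The Three Systems

**Proof of Lemma 4.3.** The schema $\mathbf{D_s}$ says that $S\cap F=\emptyset$.

*Case $i=2$.* Let $(F,S)$ be a 2-pair. If $x\le z\in S$ and $x\notin F$, then $\mathbf{AFCP_P}$ with $p=x$, $q=z$ gives $x\in S$. So $S={\downarrow}S\setminus F$. Now let $x,y\in F$ lie below $z\in S$. If $x\vee y\notin F$, then $x\vee y\in S$, and $\mathbf{AFCP_O}$ gives $y\in S$, a contradiction. So $z$ is 2-safe.

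Conversely, let $S=D\setminus F$. Then $\mathbf{D_s}$ and $\mathbf{AFCP_P}$ are immediate. If $x\vee y\in S$ and $x\in F$, safety of $x\vee y$ excludes $y\in F$. So $y\in S$, which proves $\mathbf{AFCP_O}$.

*Case $i=1$.* A 1-pair is a 2-pair (take $r=s=\top$), so $S={\downarrow}S\setminus F$. Let $z\in S$. If $v\le y\le z$ and $v\notin F$, then $\mathbf{IFCP_P}$ with $p=y$, $q=z$, $r=v$, $s=\top$ gives $y\in S$. Hence $F$ is downward closed below $z$.

Now let $x,y\in F$, $y\le z$ and $v\le z\wedge(x\vee y)$. Suppose $v\notin F$. Then $v=(v\wedge x)\vee(v\wedge y)\in S$. By $\mathbf{IFCP_O}$ with $p=v\wedge x$ and $r=\neg x$, we get $v\wedge y\in S$. But $v\wedge y\in F$, since it lies below $y$. This contradiction shows that $z$ is 1-safe.

Conversely, let $S=D\setminus F$ and $z=x\vee y\in S$. If some $v\le x$ is outside $F$, safety excludes $x\in F$, so $x\in S$. This proves $\mathbf{IFCP_P}$. If $x\le x'\in F$, then $y\in F$ would give $z\in F$ by safety, so $y\in S$. This proves $\mathbf{IFCP_O}$.

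*Case $i=3$.* The schema $\mathbf M$ says that $F$ is downward closed, and $\mathbf{M_P}$ says that $S$ is upward closed. In particular, a nonempty $S$ contains $\top$. Both directions now follow from the case $i=2$, with $D=\emptyset$ or $D=A$.

Finally, every maximal $L_i$-consistent set induces an $i$-pair on the Lindenbaum algebra. If it contains $P_s\top$, then $F$ is closed under binary joins and, for $i=1,3$, downward closed. These conditions are $\mathbf C$ and $\mathbf M$. ∎

**Proof of Lemma 4.1.** By $\mathbf{D_s}$ we have $P_sp\to P_wp$. So substituting $p\vee q$ for $q$ in $\mathbf{AFCP_P}$ yields $\mathbf{AFCP2_P}$. The same substitution in $\mathbf{IFCP_P}$, with $\top$ for $s$, yields $\mathbf{IFCP2_P}$. Each converse takes two applications of the one-sided schema.

Taking $r=s=\top$ gives $L_2\subseteq L_1$. The schema $\mathbf M$ yields $O(\neg p\wedge r)\to O\neg p$ and $P_w(p\wedge r)\to P_wp$. So in its presence the $\mathbf{AFCP}$ schemata imply the $\mathbf{IFCP}$ schemata. This gives $L_1\subseteq L_3$, and $L_1=L_2$ if $\mathbf M\in L$.

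For strictness, take $W=\{1,2\}$ with the same pair at both worlds. By Lemma 4.3, $F=\{\{1\}\}$ with $S=2^W\setminus F$ is a 2-pair but not a 1-pair. Likewise, $F=\emptyset$ with $S=\{\emptyset\}$ is a 1-pair but not a 3-pair. ∎

We will use the following **soundness principle**. Suppose every world of a frame carries an $i$-pair, and $\mathcal A$ is a field of sets closed under both modal operators. If $L$ holds under all valuations into $\mathcal A$, then so does $L_i$. Indeed, the formulas that hold under all such valuations include the axioms and are closed under the three rules.

### A.2 Canonical Logics

In a Stone space, between a closed set and an open superset there is always a clopen set. Also, a clopen set belongs to $F^\sigma(w)$ iff it belongs to $F_w$.

**Proof of Theorem 4.5(a).** Let $A$ be the Lindenbaum algebra of $L_i$, and let $W$ be its Stone space of maximal consistent sets. Each $w\in W$ gives an $i$-pair $(F_w,S_w)$ on $A$. Define $N_O$ from $F^\sigma$, and put

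$$N_P(w)=\{X\subseteq W: X\subseteq z\text{ for some }z\in S_w\}\setminus F^\sigma(w).$$

Since $L$ is canonical, this frame validates $L$, including $\mathbf{D_w}$. By Lemma 4.3, the clopen members of $N_P(w)$ are exactly those of $S_w$. Hence, under the canonical valuation, a formula is true at $w$ iff it belongs to $w$. It remains to show that each $(F^\sigma(w),N_P(w))$ is an $i$-pair. We check that every $z\in S_w$ stays safe.

*Case $i=2$.* Let $X,Y\subseteq z$ have witnesses $(Q,U)$ and $(Q',U')$. We may assume $U,U'\subseteq z$. Given a clopen $c$ between $Q\cup Q'$ and $U\cup U'$, choose clopen sets $a$ and then $b$ with

$$Q\cup(c\setminus U')\subseteq a\subseteq c\cap U,\qquad Q'\cup(c\setminus a)\subseteq b\subseteq c\cap U'.$$

Then $a,b\in F_w$, so $c=a\cup b\in F_w$. Thus $(Q\cup Q',U\cup U')$ is a witness for $X\cup Y$.

*Case $i=1$.* If no subset of $z$ is in $F^\sigma(w)$, there is nothing to prove. Otherwise $J=\{a\in F_w:a\subseteq z\}$ is nonempty. By 1-safety, $J$ is an ideal and contains $a\cap z$ for every $a\in F_w$. Put $G=\bigcup J$. By compactness every clopen subset of $G$ is in $J$, so $(\emptyset,G)$ is a witness for every subset of $G$.

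Let $X$ have a witness $(Q,U)$, and let $x\in X\cap z$. A clopen set between $Q\cup\{x\}$ and $U$ is in $F_w$, so $x\in G$. Hence, for $X,Y\in F^\sigma(w)$, every subset of $z\cap(X\cup Y)$ lies within $G$ and is in $F^\sigma(w)$.

*Case $i=3$.* The frame validates $\mathbf M$, so $F^\sigma(w)$ is downward closed. Either $S_w=\emptyset$, or $W\in S_w$ and $W$ stays 2-safe by the first case. Lemma 4.3(2) applies. ∎

**Lemma A.1.** *The logics $\mathbf{ED}$, $\mathbf{EMD}$ and $\mathbf{EMD}+(Op\to OOp)$ are canonical.*

**Proof.** For $\mathbf{D_w}$, suppose $X$ and $W\setminus X$ have witnesses $(Q,U)$ and $(Q',U')$. Take a clopen set between $Q\cup(W\setminus U')$ and $U\setminus Q'$. It belongs to $F_w$ together with its complement, which is impossible.

For $\mathbf M$, let $(Q,U)$ be a witness for $X$. Every clopen subset of $U$ lies below a clopen set between $Q$ and $U$, and so belongs to $F_w$. Hence $(\emptyset,U)$ is a witness for every subset of $X$.

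Given $\mathbf M$, it follows that $X\in N_O(w)$ iff there is a closed $Q\subseteq X$ with $w\in Oa$ for all clopen $a\supseteq Q$. For such a $Q$, the closed set $Q'=\bigcap\{Oa:a\supseteq Q\text{ clopen}\}$ is contained in $OX$. This intersection is directed, so every clopen $b\supseteq Q'$ contains one of the sets $Oa$. If the algebra validates $Op\to OOp$, then $w\in Oa\subseteq OOa\subseteq Ob$. Hence $OX\in N_O(w)$. ∎

### A.3 Logics with Aggregation

**Proof of Theorem 4.5(b).** Replacing each $P_s\varphi$ by $\bot$ turns theorems of $L_i$ into theorems of $L$. So $L_i$ is conservative over $L$. Moreover, a frame for $L_i$ is a frame for $L$ once $N_P$ is dropped. Hence all the listed properties pass from $L_i$ to $L$. We prove the converse.

*Case $i=3$.* By $\mathbf{D_s}$, $\mathbf{M_P}$ and $\mathbf{AFCP2_P}$, we have $L_3\vdash P_s\varphi\leftrightarrow P_w\varphi\wedge P_s\top$. Given a set $\Gamma$, take a variable $q$ not occurring in it, renaming variables if necessary. Obtain $\Gamma^*$ by recursively replacing $P_s\varphi$ by $P_w\varphi\wedge q$.

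Substituting $P_s\top$ for $q$ recovers $\Gamma$ up to equivalence. Also, since $\mathbf C,\mathbf M\in L$, the replacement turns axiom instances of $L_3$ into theorems of $L$, and it respects modus ponens and **RE**. So $\Gamma$ is $L_3$-consistent iff $\Gamma^*$ is $L$-consistent.

A model of $\Gamma^*$ on a frame for $L$ becomes a model of $\Gamma$ if we put $N_P(w)=2^W\setminus F(w)$ where $q$ is true, and $N_P(w)=\emptyset$ elsewhere. By Lemma 4.3(2), this is a frame for $L_3$. All the claims follow.

*Cases $i=1,2$.* By Lemma 4.1 it suffices to treat $i=2$. Given $\Gamma$, list as $\varphi_j$ ($j\in J$) the formulas $\varphi$ such that $P_s\varphi$ is a subformula of a member of $\Gamma$. Here $J$ is an initial segment of the positive integers. Take fresh variables $q_j$ and a preorder $\preceq$ on $J$.

If $J$ is finite, put $g_j=\bigvee\{q_k:j\preceq k\}$. If $J$ is infinite, define recursively

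$$g_j=\Big(q_j\vee\bigvee_{k<j,\ j\preceq k}g_k\Big)\wedge\bigwedge_{k<j,\ k\preceq j}g_k .$$

We need two facts. In (G2), $m=|J|$ if $J$ is finite, and $m$ is arbitrary otherwise.

- **(G1)** If $j\preceq k$, then $g_k\to g_j$ is a tautology.
- **(G2)** If an assignment satisfies $q_k\to q_j$ for all $j\preceq k$ with $j,k\le m$, then it gives $g_j$ the value of $q_j$ for all $j\le m$.

Both are clear for finite $J$ and follow by induction otherwise. The only case needing comment is (G1) with $k<j$. There $g_k$ implies the first conjunct of $g_j$. It implies each other conjunct $g_l$ by the induction hypothesis, because $l\preceq j\preceq k$.

Let $*$ fix the variables, commute with the Boolean connectives and $O$, and satisfy

$$(P_s\varphi_j)^*=P_w\varphi_j^*\wedge g_j .$$

Call $\preceq$ *suitable* if $\Gamma^*$ is $L$-consistent and each formula $\varphi_j^*\wedge\neg\varphi_k^*$ with $j\not\preceq k$ is $L$-consistent.

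**Claim 1.** *If $\Gamma$ is $L_2$-consistent, then the preorder given by $j\preceq k$ iff $L_2\vdash\varphi_j\to\varphi_k$ is suitable.*

Any finitely many translated formulas involve only indices up to some $m$ as in (G2). For $j\le m$, put $G_j=\bigvee\{P_s\varphi_k:k\le m,\ j\preceq k\}$. By $\mathbf{D_s}$, $\mathbf{AFCP2_P}$ and **RE**,

$$L_2\vdash P_s\varphi_j\leftrightarrow P_w\varphi_j\wedge G_j .$$

Also, $G_k\to G_j$ is a tautology when $j\preceq k$. By (G2), the substitution $q_j\mapsto G_j$ turns $g_j$ into an equivalent of $G_j$. By induction, it turns each of the translated formulas $\psi^*$ into an $L_2$-equivalent of $\psi$. So a refutation in $L$ of $\Gamma^*$, or of $\varphi_j^*\wedge\neg\varphi_k^*$, gives a refutation in $L_2$ of $\Gamma$, or of $\varphi_j\wedge\neg\varphi_k$. This proves the claim.

**Claim 2.** *Take a model for $O$ in which each $F(w)$ is closed under binary unions and has no complementary members. Suppose that $\varphi_j^*\wedge\neg\varphi_k^*$ is true somewhere whenever $j\not\preceq k$. Put*

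$$N_P(w)=\{X: X\subseteq\|\varphi_k^*\|\text{ for some }k\text{ with }w\models g_k\}\setminus F(w).$$

*Then every world carries a 2-pair, and $\|\psi\|=\|\psi^*\|$ for every subformula $\psi$ of a member of $\Gamma$.*

Every set is 2-safe, so Lemma 4.3 gives the first assertion. For the second we use induction, where only the case $P_s\varphi_j$ needs an argument. If $\|\varphi_j^*\|\subseteq\|\varphi_k^*\|$ and $w\models g_k$, then $j\preceq k$, so $w\models g_j$ by (G1). Conversely, if $w\models g_j$, we can take $k=j$. Hence $\|\varphi_j^*\|\in N_P(w)$ iff $w\models P_w\varphi_j^*\wedge g_j$. This proves the claim.

*Completeness properties.* Let $\Gamma$ be $L_2$-consistent, and take $\preceq$ from Claim 1. If $L$ is strongly complete, choose models on frames for $L$ for $\Gamma^*$ and for each $\varphi_j^*\wedge\neg\varphi_k^*$ with $j\not\preceq k$. Form their disjoint union, in which $X$ is a neighbourhood of $w$ iff its trace on the component of $w$ is one. This preserves truth and validity. Since the union validates $\mathbf C$ and $\mathbf{D_w}$, Claim 2 gives a model of $\Gamma$ on a frame for $L_2$.

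If $\Gamma$ is a single formula, completeness of $L$ suffices and there are finitely many components. So the FMP transfers too.

*Decidability and complexity.* We show that a single formula is $L_2$-consistent iff it has a suitable preorder. One direction is Claim 1.

For the other, take the model whose worlds are the maximal $L$-consistent sets, with $N_O(w)=\{|\psi|:O\psi\in w\}$, where $|\psi|=\{v:\psi\in v\}$. By $\mathbf C$, $\mathbf{D_w}$ and suitability, Claim 2 applies, and our formula is true at some world. The sets $|\psi|$ form a field closed under $O$, and $L$ holds under all valuations into it. Since $J$ is finite, the field is also closed under

$$P_sX=P_wX\cap\bigcup\{\|g_k\|:X\subseteq\|\varphi_k^*\|\}.$$

By the soundness principle, our formula is $L_2$-consistent.

We can therefore test consistency by guessing $\preceq$ and verifying the $L$-consistency of at most $|J|^2+1$ formulas of polynomial length. This preserves decidability and membership of the consistency problem in NP or PSPACE. ∎

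### A.4 Bases without the Required Axioms

We use three classical results.

- A monotone map on a powerset has a fixed point [17].
- From a monadic second-order sentence about finite words one can compute an equivalent finite automaton [3].
- Each residue class coprime to its modulus contains infinitely many primes (Dirichlet).

**Proof of Theorem 4.5(c).** Fix $\alpha(p,q)\in\mathrm{Agg}_i\setminus B$.

*Step 1: a four-point failure of $\alpha$.* Take a maximal $B$-consistent set $\Delta$ containing $\neg\alpha$. Let $e_0,\dots,e_3$ be the four conjunctions $\pm p\wedge\pm q$, and put

$$h=\Big\{H\subseteq\{0,1,2,3\}:O\bigvee_{l\in H}e_l\in\Delta\Big\}.$$

Read $OH$ as $H\in h$. Every one-step theorem of $B$ then holds under all assignments of subsets of $\{0,1,2,3\}$, because its substitution instances are in $\Delta$. In particular, $\emptyset\notin h$. The formula $\alpha$ fails under some assignment.

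*Step 2: the logic $L$.* For $k\ge5$ and $n\ge3$, the frame $\mathcal F_{k,n}$ consists of a *chain* $0,\dots,n$, a *cycle* $c_0,\dots,c_{k-1}$, and six further worlds $a_0,\dots,a_3,r,u$. Chain and cycle worlds are called *plain*.

At each world other than $r$, the neighbourhoods are the sets containing all the worlds it sees, where:

- a chain world $m$ sees only $\max(m-1,0)$;
- $c_j$ sees only $c_{(j+1)\bmod k}$;
- $a_l$ sees exactly $u$ and $n-l$;
- $u$ sees every world.

Finally, $N_O(r)=\{X:\{l:a_l\in X\}\in h\}$.

The one-step axioms of $B$ hold at $r$ by Step 1. They hold elsewhere because $B\subseteq\mathbf{SDL}$ and the other worlds are serial relational worlds. So $\mathcal F_{k,n}$ validates $B$.

Enumerate the Turing machines effectively as $T_k$, indexed by the primes $k\ge5$. Let $I$ consist of the pairs $(k,n)$ such that $k\ge5$ is prime, $n\ge3$, and either $n\le k$ or $T_k$ does not halt on empty input within $n$ steps. Let $L$ be the logic of the frames $\mathcal F_{k,n}$ with $(k,n)\in I$. Then $L\supseteq B$, and $L$ has the FMP.

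*Step 3: $L$ is decidable.* Represent $\mathcal F_{k,n}$ by the word $\mathtt c^k\mathtt e^{n+1}$. Given $\varphi$, we can compute a monadic second-order sentence saying that $\varphi$ is refutable on the represented frame. It guesses, for each subformula, a set of positions and truth values at the six further worlds, and checks the truth clauses.

From the corresponding automaton we compute $t\ge5$ and $d\ge1$ such that refutability on $\mathcal F_{k,n}$ is unchanged when $d$ is added to a coordinate that is at least $t$. Membership in $I$ is preserved by decreasing $n$ down to $3$. So only the values $n<t+d$ matter.

For primes $k<t+d$, we decide which of these pairs are in $I$ by simulation. For primes $k\ge t+d$, all of them are in $I$, and the residues of these primes modulo $d$ are exactly those coprime to $d$. Thus deciding $\varphi\in L$ reduces to checking a computable finite list of finite frames.

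*Step 4: some theorems of $L$.* In every $\mathcal F_{k,n}$,

$$\text{if }X\ne W\text{ and }j\ge3,\text{ then }O^jX\text{ contains only plain worlds.}\tag{1}$$

Indeed, $u\notin O^jX$ for all $j\ge1$, by induction. Hence $a_l\notin O^jX$ for $j\ge2$. Since $\emptyset\notin h$, we get $r\notin O^jX$ for $j\ge3$.

At a plain world, $O^4$ just evaluates its argument four steps ahead. So (1) shows that $O^4$ is monotone, that is,

$$O^4(p\wedge q)\to O^4p\ \in L.\tag{2}$$

For a variable $z$ and $j\ge1$, define

$$\zeta=(z\to Oz),\qquad \delta_j=\neg z\wedge\neg Oz\wedge\dots\wedge\neg O^{j-1}z\wedge O^jz,\qquad \beta=O\top\wedge\bigwedge_{j=1}^{11}P_w\delta_j .$$

The formulas $\delta_j$ are pairwise incompatible.

**Claim 3.** *In a model on $\mathcal F_{k,n}$, the formula $\beta$ can be true only at $u$. If $\beta\wedge O\zeta$ is true there, then $\|z\|$ meets the chain in $\{0,\dots,s\}$ for some $s$ with $0\le s\le n-5$. On the chain, $\delta_j$ is then true only at $s+j$, and it is true there if $s+j\le n$.*

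At $w\ne u$, whether $X\in N_O(w)$ depends only on the trace of $X$ on at most four worlds. Some $\delta_j$ with $j\le11$ is false at all of them. So $O\top$ implies $O\neg\delta_j$ at $w$, and $\beta$ fails.

If $O\zeta$ holds at $u$, then $\zeta$ holds everywhere. So $z$ is constant on the cycle, and no $\delta_j$ is true there. On the chain, $\|z\|$ is an initial segment. As only six worlds are not plain, at least five of $\delta_1,\dots,\delta_{11}$ are true somewhere on the chain. Hence the segment is nonempty and omits at least five chain worlds. The description of $\delta_j$ follows, and the claim is proved.

Let $d_j(p)=P_wO^jp$ for $1\le j\le4$. Let $\gamma(p)$ be the conjunction of all instances of $\alpha$ obtained by substituting, for its two variables, possibly empty disjunctions of the $d_j(p)$. By Lemma 4.3,

$$L_i\vdash P_s\top\to\gamma(p).\tag{3}$$

**Claim 4.** *Let $0\le s\le n-5$, and suppose that $\|p\|$ meets the chain in exactly those of $s+1,s+5,s+9,\dots$ that are at most $n$. Then $\gamma(p)$ is false at $r$.*

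Since $p$ fails at $0$, each $O^jp$ with $j\ge1$ fails at $u$. So $d_j(p)$ holds at $a_l$ iff $p$ holds at $\max(n-l-j,0)$. As $n-l-s-1\ge1$ and $1\le j\le4$, this happens iff $j\equiv n-l-s-1\pmod 4$.

Thus the four formulas $d_j(p)$ single out the four worlds $a_l$, one each. Their disjunctions define all subsets of $\{a_0,\dots,a_3\}$. By Step 1, some conjunct of $\gamma(p)$ fails at $r$, which proves the claim.

Now put

$$\theta=\big(p\leftrightarrow(\neg z\wedge(Oz\vee O^4p))\big).$$

Suppose $\beta\wedge O(\zeta\wedge\theta)$ is true at some world of $\mathcal F_{k,n}$. That world is $u$, so $\zeta$ and $\theta$ hold everywhere. With $s$ as in Claim 3, $\theta$ makes $p$ false at $0,\dots,s$ and true at $s+1$. At each later chain world $m$, it gives $p$ the value that $p$ has at $\max(m-4,0)$. So Claim 4 applies. Since $u$ sees $r$, we obtain

$$\beta\wedge O(\zeta\wedge\theta)\to P_w(q\vee\neg\gamma(p))\ \in L.\tag{4}$$

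*Step 5: a formula valid on all frames for $L_i$.* Let

$$\lambda=(\beta\wedge O\zeta\to P_w\neg P_s\top).$$

Take any frame for $L_i$ and any value of $z$. By (2), the map

$$X\mapsto\|\neg z\|\cap(\|Oz\|\cup O^4X)$$

is monotone. Interpret $p$ as one of its fixed points, and $q$ as $\|\neg P_s\top\|$. Then $\|\zeta\wedge\theta\|=\|\zeta\|$. By (3), $\|q\vee\neg\gamma(p)\|=\|\neg P_s\top\|$. So (4) shows that $\lambda$ is true everywhere. As $\lambda$ contains neither $p$ nor $q$, it is valid on the frame.

For primes $k\ge5$ and a new variable $y$, put

$$\tau_k=P_wy\wedge O\big(y\to(O^ky\wedge\neg Oy)\big),\qquad\lambda_k=(\tau_k\to\lambda).$$

Every $\lambda_k$ is valid on all frames for $L_i$. We show that $L_i\vdash\lambda_k$ iff $T_k$ halts.

*Step 6: if $T_k$ halts, then $L_i\vdash\lambda_k$.* There is a bound $n^*$ on the numbers $n$ with $(k,n)\in I$. Put

$$\pi=\bigvee\{\delta_j:1\le j\le n^*,\ j\equiv1\pmod4\}.$$

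Suppose $\tau_k\wedge\beta\wedge O\zeta$ is true at some world of $\mathcal F_{k',n}$, where $(k',n)\in I$. That world is $u$. So $\|y\|\ne\emptyset$, and $y\to(O^ky\wedge\neg Oy)$ holds everywhere.

If $y$ held on the chain, repeated steps of length $k$ would make it true at $0$. Then $Oy$ would hold at $0$, a contradiction. Hence $\|y\|\ne W$, and (1) shows that $\|y\|$ is a subset of the cycle. This subset is closed under steps of length $k$. If the primes $k$ and $k'$ differed, it would be the whole cycle, again contradicting $y\to\neg Oy$.

Thus $k'=k$ and $n\le n^*$. By Claim 3, $\|\pi\|$ satisfies the hypothesis of Claim 4. Therefore

$$\tau_k\wedge\beta\wedge O\zeta\to P_w(q\vee\neg\gamma(\pi))\ \in L.$$

Substituting $\neg P_s\top$ for $q$, and using (3) and **RE**, we derive $\lambda_k$ in $L_i$.

*Step 7: if $T_k$ does not halt, then $L_i\nvdash\lambda_k$.* Now $(k,n)\in I$ for all $n\ge3$. Define a frame $\mathcal G$ with the infinite chain $\mathbb N$, the cycle of length $k$, and three further worlds $a,r,u$. Plain worlds behave as before, and $u$ sees every world. Put

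$$N_O(a)=\{X:u\in X\text{ and }X\cap\mathbb N\text{ is cofinite}\},\qquad N_O(r)=\begin{cases}\{X:a\in X\}&\text{if }\{0,1,2,3\}\in h,\\ \emptyset&\text{otherwise.}\end{cases}$$

Each $N_O(w)$ is empty or a proper filter. So $N_P(w)=2^W\setminus F(w)$ gives a 3-pair, and hence an $i$-pair, at every world. With this choice, $P_s$ coincides with $P_w$. Let $\mathcal A$ be the field of sets whose trace on $\mathbb N$ is finite or cofinite. It is closed under both operators.

We check that every $\varphi\in L$ holds under every valuation into $\mathcal A$. Choose $n\ge3$ such that each subformula of $\varphi$ has a constant truth value on $\{m\in\mathbb N:m\ge n-3\}$. Let $f:\mathcal F_{k,n}\to\mathcal G$ send each $a_l$ to $a$ and fix the other worlds, and pull the valuation back along $f$. By induction, each subformula of $\varphi$ has the same value at $w$ and at $f(w)$. For $O\psi$ the cases are as follows.

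- At plain worlds, $f$ preserves the unique successor.
- At $a_l$, the formula $\psi$ holds at $n-l$ iff it holds cofinitely often on $\mathbb N$.
- At $r$, the set of $l$ with $\psi$ true at $a_l$ is empty or full, and $\emptyset\notin h$.
- At $u$, every world outside the image of $f$ agrees with $n$ on $\psi$.

Since $\mathcal F_{k,n}$ validates $\varphi$, it is true on the image of $f$. By the choice of $n$, it is true throughout $\mathcal G$. By the soundness principle, $L_i$ holds under all valuations into $\mathcal A$.

Finally, let $\|z\|=\{0\}$ and $\|y\|=\{c_0\}$. Then $\zeta$ holds everywhere, each $\delta_j$ holds at $j$, and $\tau_k\wedge\beta\wedge O\zeta$ holds at $u$. But $P_s\top$ is true everywhere, so $P_w\neg P_s\top$ fails at $u$. Hence $L_i\nvdash\lambda_k$.

Steps 6 and 7 reduce the halting problem to $L_i$, so $L_i$ is undecidable. For any non-halting $T_k$, the formula $\lambda_k$ is valid on all frames for $L_i$ and is not a theorem. So $L_i$ is incomplete. ∎

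**Proof of Corollary 4.6.** If 1 holds, Theorem 4.5(b) gives 2–4. If 1 fails, the logic $L$ of Theorem 4.5(c) is decidable and has the FMP, hence is complete. Its extension $L_i$ is undecidable and incomplete, hence lacks the FMP. So 2–4 all fail. ∎
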